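# The size of an internal regret-free strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker receives noisy signals about the state of nature and judges her mixed actions by a response correspondence. We ask how many different mixed actions she needs in order to be internal $\varepsilon$-regret-free. Known constructions cover the set of signal distributions by convex cells and spend one mixed action on each cell. We show that the least number of cells can be exponential in the least number of mixed actions, already with three states and two actions, and that in every decision problem it is at most exponential. This identifies the correspondences for which boundedly many mixed actions suffice as $\varepsilon\to0$. We also find the exact worst-case order of growth for the maximum entropy correspondence.

Journal of Economic Literature classification numbers: C72, C73, D81, D83

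Keywords: internal no regret, imperfect monitoring, response correspondence, calibration, convex cover.

## 1 Introduction

A decision maker (DM) acts repeatedly against an unknown sequence of states of nature. After each stage she sees only a signal, whose law depends on the state and on her action. She has no prior, and wants her choices to look right in hindsight, whichever sequence occurs.

Hannan (1957) gave the first criterion of this kind, and Rustichini (1999) extended it to imperfect monitoring. Internal no regret (Foster and Vohra, 1997; Hart and Mas-Colell, 2000) is more demanding: each action has to be justified on the stages in which it was used. Lehrer and Solan (2014) formulated it for imperfect monitoring and an arbitrary attitude towards uncertainty. In their model a *response correspondence* lists the mixed actions that the DM accepts against each *footprint*, that is, each profile of signal distributions. A strategy draws from a finite set of mixed actions, its *range*. Every mixed action drawn infinitely often must eventually be $\varepsilon$-optimal against the footprint of its own stages. They proved that such a strategy always exists, with a range of order $\varepsilon^{-2|\Omega|}$, where $\Omega$ is the set of states.

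How small can the range be? Think of a clinic that must register each treatment protocol, and in which each protocol is audited separately on the patients who received it. The question is how many protocols the clinic has to register.

There is a natural candidate for the answer. Cover the footprints by convex cells, on each of which a single mixed action is nearly optimal, and keep the average footprint of every mixed action near its cell. This is the principle of calibration. Lehrer and Solan (2014) and Perchet (2009) apply it with a grid. Perchet (2011) applies it to a pessimistic DM with a polytopal complex that does not depend on $\varepsilon$. In a related setting, Noarov and Roth (2023) show that convex level sets are exactly what makes a continuous scalar property suitable for multicalibration. One may therefore expect the size $n$ of the smallest range to be comparable to the least number $k$ of convex cells.

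We determine how far apart the two numbers can be. If the footprints form a $d$-dimensional polytope with $f$ facets, then
$$n\le k\le (d+1)^{n}(f+n)^d,$$
up to an arbitrarily small change of $\varepsilon$ in each inequality. The exponential is necessary. We construct a correspondence, with three states and two actions, for which both $n$ and $\log k$ grow like $\sqrt{\log(1/\varepsilon)}$. For a DM who follows the maximum entropy principle, in contrast, both numbers have worst-case order $\varepsilon^{-(d-1)/2}$.

The proofs treat the average footprint of each mixed action as a guard who can only walk straight towards a point named by nature. The passage to this picture adapts the B-sets of Blackwell (1956) and Spinat (2002) to averages that run on separate clocks, as in Lehrer (2002). The guards resemble those of eternal domination in graphs, where clique covers play the role of convex covers (see Klostermeyer and Mynhardt, 2016), except that here nature can interrupt a guard on its way. The bound on $k$ borrows from the proof of Krasnosel'skii's (1946) theorem on star-shaped sets. The construction uses the idea of the halving algorithm (see Littlestone, 1988). Recent work on calibration and swap regret, such as Fishelson and Mohri (2026), concerns rates of convergence to convex targets. We know of no published general lower bound on the range.

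Section 2 contains the model and the results, and Section 3 the geometric arguments. The probabilistic reduction and a general position lemma are proved in two appendices.

## 2 The Model and the Main Results

### 2.1 The Model

The sets $A$ of actions, $\Omega$ of states and $S$ of signals are finite, and $|A|\ge2$. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$. At stage $t$ the state is $\omega^t$, the DM plays $a^t$, and she observes a signal $s^t$ with law $\mathfrak s(a^t,\omega^t)$. Her payoff $u(a^t,\omega^t)$ is not announced. Both $\mathfrak s$ and $u$ are extended multilinearly.

The footprint of $y\in Y$ is $\mu(y)=(\mathfrak s(a,y))_{a\in A}$. The footprints form a polytope $\mathcal M$. We denote its dimension by $d$ and the number of its facets by $f$. A response correspondence $\mathrm R$ assigns a nonempty set $\mathrm R(\mu)\subseteq X$ to each $\mu\in\mathcal M$. With $B(\cdot,\varepsilon)$ the closed $\varepsilon$-neighborhood in the supremum norm, the set of footprints against which $x\in X$ is *$\varepsilon$-optimal* is
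$$G_\varepsilon(x):=\{\mu\in\mathcal M: x\in B(\mathrm R(B(\mu,\varepsilon)),\varepsilon)\}.$$
By the triangle inequality, for $\mu'\in\mathcal M$ and $x'\in X$,
$$\mu\in G_\varepsilon(x),\quad \|\mu'-\mu\|_\infty\le\eta,\quad \|x'-x\|_\infty\le\eta\quad\Longrightarrow\quad \mu'\in G_{\varepsilon+\eta}(x').\tag{1}$$
Elsewhere, distances are Euclidean and are denoted by $|\cdot|$.

A strategy with finite range $\widetilde X\subseteq X$ draws at each stage an element of $\widetilde X$, by a lottery that depends on the DM's past choices and signals. It then draws $a^t$ from that element. Let $I_x^T$ be the set of stages up to $T$ in which $x$ was drawn, and $\widehat\omega_x^T$ the empirical distribution of the states in these stages.

**Definition 1** (Lehrer and Solan, 2014, Definition 5). The strategy is *internal $\varepsilon$-regret-free* w.r.t. $\mathrm R$ if, for every sequence of states, almost surely every $x$ that is drawn infinitely often satisfies $\mu(\widehat\omega^T_x)\in G_\varepsilon(x)$ for all large $T$.

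### 2.2 Ranges and Convex Covers

**Definition 2.** For $\varepsilon>0$, let $n(\varepsilon)$ be the least size of the range of an internal $\varepsilon$-regret-free strategy. Let $k(\varepsilon)$ be the least number of closed convex sets, each contained in some $G_\varepsilon(x)$, that cover $\mathcal M$.

A grid shows that $k(\varepsilon)=O(\varepsilon^{-d})$. The calibration principle gives
$$n(\varepsilon')\le k(\varepsilon)\qquad\text{for every }\varepsilon'>\varepsilon,\tag{2}$$
as we recall in Section 3.1. Our first result is an inequality in the other direction.

**Theorem 1.** *For every decision problem, every response correspondence and every $\varepsilon'>\varepsilon>0$,*
$$k(\varepsilon')\le (d+1)^{n(\varepsilon)}\,\big(f+n(\varepsilon)\big)^d.$$

The bound involves neither $\mathrm R$ nor $\varepsilon'-\varepsilon$. It therefore tells us exactly when greater accuracy does not require a larger range.

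**Corollary 1.** *The number $n(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if there are finitely many convex sets $C_j$ that cover $\mathcal M$, and mixed actions $x_j$, such that each $C_j\times\{x_j\}$ lies in the closure of the graph of $\mathrm R$.*

Our second result shows that the exponential in Theorem 1 cannot be avoided.

**Theorem 2.** *In the decision problem with three states, two actions and perfect monitoring, there is a response correspondence for which, as $\varepsilon\to0$,*
$$n(\varepsilon)=\Theta\Big(\sqrt{\log(1/\varepsilon)}\Big)\qquad\text{and}\qquad k(\varepsilon)=2^{\Theta(n(\varepsilon))}.$$

**Remark 1.** The correspondence in Theorem 2 is built for the purpose. If the decision problem may vary, an exponential gap also occurs for the optimistic DM of Lehrer and Solan (2014); see Remark 4.

**Remark 2.** Our strategies also work when nature reacts to past play, and our lower bounds use only sequences of states that are chosen in advance. All the results thus hold under both readings of Definition 1.

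**Remark 3.** We do not determine the best base of the exponential. Nor do we know whether $n(\varepsilon)$ can be logarithmic in $1/\varepsilon$ while $k(\varepsilon)$ is a power of $1/\varepsilon$.

### 2.3 Maximum Entropy

Let $y_\mu$ maximize the entropy among the distributions whose footprint is $\mu$, and put $\mathrm R^{ENT}(\mu)=\operatorname{argmax}_{x\in X}u(x,y_\mu)$.

**Example 1.** A machine has $d$ components, and the state $\omega\in\{0,1\}^d$ records which of them work. Whatever the DM does, she sees the index and the condition of one uniformly chosen component. Action 1 pays $\prod_j\omega_j$ and action 0 pays $2^{-d}$. A footprint can be identified with the vector $\mu\in[0,1]^d$ of marginals, and $y_\mu$ is the product distribution. The DM strictly prefers action 1 when $\psi(\mu):=\sum_j\log(2\mu_j)$ is positive, and action 0 when it is negative.

**Theorem 3.** *Let $\mathrm R=\mathrm R^{ENT}$ and $d\ge1$. In every decision problem, $n(\varepsilon)$ and $k(\varepsilon)$ are $O(\varepsilon^{-(d-1)/2})$. In Example 1 both are $\Theta(\varepsilon^{-(d-1)/2})$.*

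The exponent is the one that governs the approximation of a convex body by polytopes (Dudley, 1974).

## 3 Proofs

### 3.1 Patrols

**Definition 3.** Let $K$ be a subset of a Euclidean space $E$. A *patrol of $K$ by $N$ guards* is a nonempty compact set $\mathcal P\subseteq E^N$ with the following property. For every $p\in\mathcal P$, every *request* $z\in K$ and every $\tau\in[0,1]$, there are $s_1,\dots,s_N\ge0$ with sum $\tau$ such that
$$\big(p_i+s_i(z-p_i)\big)_{i=1}^N\in\mathcal P.$$
We call this a *move of size $\tau$* towards $z$. The projection $P_i$ of $\mathcal P$ on the $i$-th factor is the *territory* of guard $i$.

The following reduction is proved in Appendix A.

**Proposition 1.** *Let $\varepsilon'>\varepsilon>0$.*

*(a) If $\mathcal M$ has a patrol by $N$ guards in which each territory lies in some $G_\varepsilon(x)$, then $n(\varepsilon')\le N$.*

*(b) $\mathcal M$ has a patrol by at most $n(\varepsilon)$ guards in which each territory lies in some $G_{\varepsilon'}(x)$.*

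A compact convex set is a patrol of itself by one guard. The product of a patrol of $K$ and a patrol of $K'$ is a patrol of $K\cup K'$. Hence (a) implies (2).

**Lemma 1.** *(i) A patrol of $K$ is a patrol of the closure of $K$, and its territories cover $K$.*

*(ii) It suffices to verify Definition 3 for $\tau\le\tau_0(z)$, where $\tau_0(z)>0$ does not depend on $p$.*

*Proof.* (i) The first claim follows from compactness. For the second, let $p$ minimize $\prod_i|p_i-z|$ over $\mathcal P$. A move of positive size multiplies this product by a factor smaller than 1, so the minimum is 0.

(ii) Successive moves towards $z$ compose to a single move. As long as its size is at most $\tau<1$, a further move of size $\delta$ increases the size by an amount between $(1-\tau)\delta$ and $\delta$. We can therefore come within $\delta$ of any $\tau<1$. Let $\delta\to0$, and then treat $\tau=1$, using compactness. ∎

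### 3.2 Proof of Theorem 1

By Proposition 1(b), it is enough to prove the following.

**Proposition 2.** *Let $K$ be a $d$-dimensional polytope with at most $f$ facets, and let $\mathcal P$ be a patrol of $K$ by $N$ guards. Then $K$ is covered by at most $(d+1)^N(f+N)^d$ polytopes, each of which lies in a territory.*

We show that nature can either immobilize a guard by keeping its requests in a half-space (Step 1), or else all territories are star-shaped about one point (Step 2). The first case lowers $N$ and the second lowers $d$ (Step 3).

Call an open half-space *blocked* if it has the form
$$V=\{z:\langle v-q,z-q\rangle>0\},$$
where, for some $i$, the point $v$ is outside $P_i$ and $q$ is a point of $P_i$ nearest to $v$.

**Step 1: If such a $V$ meets $K$, then $N\ge2$, and the guards other than $i$ can patrol $K\cap\overline V$ within their territories.**

Let $\mathcal P'=\{p\in\mathcal P:p_i=q\}$ and $z\in K\cap V$. There is $\tau_0(z)>0$ such that $q+s(z-q)$ is nearer to $v$ than $q$ is whenever $0<s\le\tau_0(z)$. These points are not in $P_i$. A move of size at most $\tau_0(z)$ from $\mathcal P'$ towards $z$ therefore has $s_i=0$, and so $N\ge2$. By Lemma 1, deleting coordinate $i$ from $\mathcal P'$ gives a patrol of the closure of $K\cap V$, which is $K\cap\overline V$.

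**Step 2: If $w$ lies in no blocked half-space, then every territory is star-shaped about $w$.**

Take $p_i\in P_i$. For $s\ge0$ put $v(s)=w+e^{-s}(p_i-w)$ and $g(s)=\operatorname{dist}(v(s),P_i)^2$. If $q\in P_i$ is nearest to $v=v(s)$, the upper right derivative of $g$ at $s$ is at most
$$2\langle v-q,w-v\rangle=2\langle v-q,w-q\rangle-2|v-q|^2\le0.$$
Since $g$ is continuous and $g(0)=0$, it vanishes identically. As $P_i$ is closed, it contains the segment $[p_i,w]$.

**Step 3: Induction on $N+d$.**

For $d=0$ use Lemma 1(i). Let $d\ge1$.

Suppose that the blocked half-spaces cover $K$. The compact convex sets $K\setminus V$ then have empty intersection, so by Helly's theorem at most $d+1$ blocked half-spaces cover $K$. We may assume that each of them meets $K$. Each $K\cap\overline V$ has at most $f+1$ facets and, by Step 1, a patrol by $N-1$ guards. By induction it needs at most $(d+1)^{N-1}(f+N)^d$ polytopes, and the claim follows.

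Otherwise, some $w\in K$ lies in no blocked half-space. The set $\mathcal P$ is a patrol of every facet of $K$, and a facet has at most $f$ facets of its own. By induction, the boundary of $K$ is covered by at most $f\,d^N(f+N)^{d-1}$ polytopes $C$, each lying in a territory. By Step 2, $\operatorname{conv}(C\cup\{w\})$ lies in the same territory. These cones cover $K$. ∎

*Proof of Corollary 1.* If the sets $C_j$ exist, then $\overline{C_j}\subseteq G_\varepsilon(x_j)$ for every $\varepsilon>0$, and (2) applies. Conversely, if $n$ is bounded, then so is $k$, by Theorem 1. Along some sequence $\varepsilon\to0$, the cells of an optimal cover converge in the Hausdorff metric and their mixed actions converge. The limits have the required properties. ∎

### 3.3 Proof of Theorem 2

#### 3.3.1 Avoiding many holes with few guards

Divide the square $Q=[0,\frac12]^2$ into $m^2$ equal square *boxes*. We forbid each guard one point, a *hole*, in every box.

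**Proposition 3.** *There is an absolute constant $C$ such that for every integer $m\ge C$ there are $N\le C\log m$, $r\ge\exp(-C\log^2m)$, disjoint sets of holes $H_1,\dots,H_N\subseteq Q$ and a patrol $\mathcal P\subseteq Q^N$ of $Q$, with the following properties.*

*(i) Each $H_i$ has one point in every box. The holes are more than $10r$ away from each other and from the boundary of $Q$.*

*(ii) For every $i$, the distance between $P_i$ and $H_i$ is at least $r$.*

Convex sets do much worse. A convex subset of $Q$ that misses some $H_i$ contains no box, so its inradius is at most $\sqrt2/(2m)$. Its area is at most its perimeter times its inradius, hence at most $\sqrt2/m$. Consequently,
$$\text{covering $Q$ by convex sets, each missing some $H_i$, takes at least $m/6$ sets.}\tag{3}$$

The plan is as follows. A guard that comes near a hole joins a queue and commits to passing the hole on one side. A full queue can answer all requests outside a tiny set (Step 2). A small reserve, the station, ensures that the tiny set can be answered too (Step 3). Step 4 gives the rule of motion, and Step 5 shows that the guards never run out.

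**Step 1: Preparations.**

Set
$$\gamma=m^{-121},\qquad\rho=\gamma^3,\qquad\kappa=\gamma^{11}.$$
Let $L$ be the least multiple of 3 with $(6/7)^{L/3}<\kappa^4$, and put
$$N=L+23,\qquad r=\rho(\kappa/2)^{L+1}.$$
These numbers satisfy the stated bounds, and $N\le m$ for large $m$. By Lemma 2 in Appendix B, we can place the holes at distance at least $1/(6m)$ from the boundary of $Q$, so that:

- **(G1)** No line passes within $\gamma$ of three holes.
- **(G2)** Call guard $i$ *regular at $z$* if $z$ is more than $\gamma$ away from every line through two points of $H_i$. At each $z\in Q$, all but at most two guards are regular.

By (G1) the holes are more than $\gamma$ apart, so (i) holds.

If $0<|p_i-h|\le2\rho$ for some $h\in H_i$, then $h$ is unique. The *line* of guard $i$ is then the line through $p_i$ and $h$. We write $\ell_i$ for the signed distance from it, with a sign to be chosen. Let $D(z,b)$ be the set of points of $Q$ within $b$ of $z$. We use three facts, recalling that $Q$ has diameter less than 1.

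**(F1)** *The convex hull of $p_i$ and $\{z\in Q:\ell_i(z)\ge\kappa\}$ is at distance at least $\kappa|p_i-h|/2$ from $h$.*

Indeed, the distance from $p_i+s(z-p_i)$ to $h$ is at least $\max\{s\kappa,\,|p_i-h|-s\}$.

**(F2)** *Let $z,z'\in Q$ satisfy $|z-z'|\ge3b/\gamma>0$. Among lines drawn through distinct holes, at most two pass within $b$ of both $z$ and $z'$.*

The angle between such a line and the line $zz'$ has sine at most $2b/|z-z'|$. Its hole is therefore within $b+2b/|z-z'|\le\gamma$ of the line $zz'$, and (G1) applies.

**(F3)** *If guard $i$ is regular at $z$ and $|p_i-h|\le\rho$, then the convex hull of $p_i$ and $D(z,\rho)$ is more than $\rho$ away from every other hole $h'\in H_i$.*

Otherwise $h'$ is within $2\rho$ of $[h,z]$, so the triangle $hh'z$ has area at most $\rho=\gamma^3$. But its base $hh'$ and the corresponding height both exceed $\gamma$.

**Step 2: The queue.**

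Partition $Q$ into $\kappa^{-2}$ *pixels* of diameter at most $\kappa$. A pair of pixels is *far* if they contain two points more than $\gamma^9$ apart.

The queue holds at most $L$ guards, ordered by time of entry. A guard joins when its distance from one of its holes is in $[\kappa\rho/2,\rho]$. It leaves when that distance reaches $2\rho$.

A member *commits* by choosing the sign of $\ell_i$ at its current position and *accepting* the pixels contained in $\{\ell_i\ge\kappa\}$. Until it commits again or leaves, it moves only towards points of these pixels. It *eliminates* a far pair if it accepts one of the two pixels and no older member accepts either. It chooses a sign that eliminates the largest number of far pairs. A guard commits when it joins. Whenever a member leaves, all younger members commit anew, oldest first.

A member commits at most $L$ times during one stay, because it starts with fewer than $L$ elders. By (F1), its distance from its hole is always at least $(\kappa\rho/2)(\kappa/2)^L=r$. Its other holes are at least $\gamma-2\rho$ away.

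**Claim 1.** *When the queue is full, the union $U$ of the pixels that no member accepts has diameter at most $\gamma^9$.*

*Proof.* A pixel that a member would accept under neither sign lies within $2\kappa$ of the line used in its commitment. Apply (F2) with $b=2\kappa$. Given a far pair and three members, one of the three would accept a pixel of the pair under some sign.

Suppose that $W$ far pairs remain after three consecutive members. One of the three could have eliminated at least $W/6$ of these pairs with a single sign, so it did eliminate at least $W/6$ pairs. Every three members thus multiply the number of remaining far pairs by at most $6/7$. There are at most $\kappa^{-4}$ far pairs, so none remains after $L$ members. ∎

**Step 3: The station.**

A guard is *aimed at $z$* if it is at distance exactly $\rho$ from one of its holes and its line passes within $\gamma^8$ of $z$. A *station* with center $z_0\in Q$ consists of five *sentries* and at most four *attendants*, none of them in the queue, such that:

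- **(S1)** The sentries are aimed at $z_0$.
- **(S2)** Each attendant $i$ has a convex *zone* $Z_i\subseteq Q$, and the convex hull of $p_i$ and $Z_i$ is at distance at least $\kappa\rho/2$ from $H_i$.
- **(S3)** For every $z\in D(z_0,\rho/2)$, some zone contains $D(z,\gamma^9)$.

These properties persist when an attendant moves towards a point of its zone.

**Claim 2.** *Let $z\in Q$ satisfy $|z-z_0|>\rho/2$. Suppose that eight guards outside the queue and the station are regular at $z$ and aimed at $z$. Then these eight and one of the sentries form a station with center $z$, without moving.*

*Proof.* By (F2) with $b=2\gamma^5$, at most two sentries have lines that pass within $2\gamma^5$ of $z$. At most two sentries are not regular at $z$. So some sentry $i$ is regular at $z$ and has $\ell_i(z)>2\gamma^5$ for a suitable sign. Make it an attendant with zone $D(z,\gamma^5)$. Property (S2) follows from (F1) and (F3).

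Call two of the eight lines *close* if the sine of their angle is at most $\gamma/2$. The hole on either line is then within $\gamma/2+2\gamma^8\le\gamma$ of the other line. By (G1), each line is close to at most one other. We can therefore pick three guards, say $1,2,3$, no two of whose lines are close. The other five become the sentries.

Choose the signs of $\ell_1,\ell_2,\ell_3$ so that their unit gradients satisfy $\sum_j\lambda_j\nabla\ell_j=0$, where $\lambda_j\in(\gamma/2,1]$ is the sine of the angle between the other two lines. For every unit vector $e$ we have $|\langle\nabla\ell_1,e\rangle|+|\langle\nabla\ell_2,e\rangle|\ge\lambda_3$. The three numbers $\lambda_j\langle\nabla\ell_j,e\rangle$ thus have sum zero, and their absolute values sum to at least $\gamma^2/4$. It follows that
$$\max_j\,\langle\nabla\ell_j,e\rangle\ge\gamma^2/16.\tag{4}$$
Make guard $j$ an attendant with zone $D(z,\rho)\cap\{\ell_j\ge\kappa\}$. Again (S2) follows from (F1) and (F3).

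To verify (S3), let $z'\in D(z,\rho/2)$. If $|z'-z|\le\gamma^5/2$, the first zone contains $D(z',\gamma^9)$. Otherwise (4) gives a $j$ with $\ell_j(z')\ge\gamma^7/32-\gamma^8\ge\kappa+\gamma^9$, and the zone of $j$ contains it. ∎

**Step 4: The rule of motion.**

The guards outside the queue and the station form the *pool*. A guard outside the queue is *exposed* if its distance from its holes is less than $\rho$.

Initially the queue is empty and the pool stands at a corner of $Q$. Choose any $z_0\in Q$. Place at $z_0$ a guard that is regular there, as an attendant with zone $D(z_0,\rho)$. Place five other guards so that they are aimed at $z_0$. This is a station.

One guard moves at a time, straight towards the current request $z$. We say that it *answers* $z$. The request may be replaced at any moment.

**(R1)** If some member of the queue accepts the pixel of $z$, the oldest such member answers.

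**(R2)** If no member accepts it and the queue is not full, a pool guard joins the queue. If the pool contains an exposed guard, such a guard joins at once. Otherwise, one pool guard answers until it is at distance $\rho$ from one of its holes, and then joins.

**(R3)** In the remaining case the queue is full and $z\in U$. Call a maximal period during which the queue is full, with the same members, a *spell*. The set $U$ is constant during a spell. Fix one point $z^*\in U$ for the whole spell, so that $U\subseteq D(z^*,\gamma^9)$.

If $|z^*-z_0|\le\rho/2$, one attendant whose zone contains $U$ answers all requests in $U$ during the spell.

Otherwise, select eight pool guards that are regular at $z^*$ and not exposed, and try them in turn. The guard on trial answers the requests in $U$ until it is at distance $\rho$ from one of its holes.

- If it is then not aimed at $z^*$, we have $\ell_i\ge\gamma^8-\gamma^9\ge\kappa$ on $U$ for a suitable sign. It answers the requests in $U$ for the rest of the spell. By (F1) and (F3), it stays at least $\kappa\rho/2$ away from $H_i$.
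- If it is aimed at $z^*$, it stops, and the next guard is tried.

If all eight stop, form the station with center $z^*$ given by Claim 2, and return the other guards of the old station to the pool. One attendant whose zone contains $U$ answers the requests in $U$ for the rest of the spell.

**Step 5: The rule defines a patrol.**

Under the rule, every guard outside the queue stays at least $\kappa\rho/2$ away from its holes. Guards therefore join the queue at the distances assumed in Step 2, and every guard $i$ stays at least $r$ away from $H_i$.

We must check that the eight guards in (R3) exist. We claim that at most four guards are exposed when a spell begins. During a spell at most one guard becomes exposed, namely the one that ends up in charge of $U$. Outside spells none does. By induction, at most five guards are exposed just before the entry that begins a spell. If the entering guard is exposed, at most four remain. If it is not, then by (R2) no pool guard is exposed, and only attendants can be. This proves the claim. The pool has at least $N-L-9=14$ guards. At most four are exposed and at most two are not regular at $z^*$, so eight are available.

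Finally, hold a request $z$ fixed. Each guard travels along one segment, on which its distance from any hole is a convex function. It can therefore leave the queue at most once for each of its holes. Between two departures from the queue, the moving guard changes finitely many times. So some guard eventually reaches $z$. Let $s_i$ be the fraction of its segment that guard $i$ has traveled. Then $\sum_is_i$ grows continuously from 0 to at least 1, and we may stop when it equals $\tau$. (If some $p_i$ equals $z$ at the outset, take $s_i=\tau$.)

The set of position vectors reachable from the initial one thus admits all the moves required by Definition 3. By compactness so does its closure, which is the desired patrol. ∎

#### 3.3.2 The response correspondence

Identify $X$ with $[0,1]$, and identify $\mathcal M$ affinely with the triangle whose vertices are $(0,0)$, $(2,0)$ and $(0,2)$. The supremum distance between two footprints then lies between one third of their planar distance and their planar distance.

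For all large $j$, apply Proposition 3 with $m_j=2^{2^j}$ and transfer the result to the square $Q_j=2^{-j}((1,0)+Q)$. These squares are disjoint. We obtain $N_j=O(2^j)$ sets of holes $H_{j,i}$ and a patrol of $Q_j$. For a suitable constant $C_1$, properties (i) and (ii) hold with $r_j=\exp(-C_14^j)$. Define
$$\mathrm R(\mu)=\begin{cases}\{\,i/N_j:\ 1\le i\le N_j,\ \operatorname{dist}(\mu,H_{j,i})\ge r_j\}&\text{if }\mu\in Q_j,\\ \{1\}&\text{if $\mu$ is in none of the squares.}\end{cases}$$
By (i), at most one index $i$ is excluded at any point.

*An upper bound on $n$.* Let $J$ be the largest index with $r_J>\varepsilon/4$. The action 1 is $\varepsilon/4$-optimal outside $\bigcup_{j\le J}Q_j$. The closure of that region lies in $G_{\varepsilon/2}(1)$ and is a union of $O(J)$ convex polygons. Take the product of these polygons and the patrols of the squares $Q_j$, $j\le J$. By Proposition 1(a),
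$$n(\varepsilon)\le O(J)+\sum_{j\le J}N_j=O(2^J)=O\Big(\sqrt{\log(1/\varepsilon)}\Big).$$

*A lower bound on $k$.* Let $j$ be the largest index with $r_j>3\varepsilon$. Then $\varepsilon<1/(2N_j)$. Given $x\in X$, let $i/N_j$ be nearest to $x$ among $1/N_j,\dots,1$. Throughout the $\varepsilon$-neighborhood of a point of $H_{j,i}$, the correspondence allows only the other values, all of which are at least $1/(2N_j)$ away from $x$. Hence $G_\varepsilon(x)$ misses $H_{j,i}$. By (3), $k(\varepsilon)\ge m_j/6$. Since $r_{j+1}\le3\varepsilon$, we get $\log k(\varepsilon)\ge c\sqrt{\log(1/\varepsilon)}$ for some $c>0$.

Theorem 1 gives $\log k(2\varepsilon)=O(n(\varepsilon))$. Together with the two bounds above, this shows that $n(\varepsilon)$ and $\log k(\varepsilon)$ are both $\Theta(\sqrt{\log(1/\varepsilon)})$. ∎

**Remark 4.** An optimistic DM maximizes $\max\{u(x,y):\mu(y)=\mu\}$ over $x$. Fix $m$, and take the holes of Proposition 3. Consider $N$ actions and three signals whose law does not depend on the action, so that footprints are points of a triangle containing $Q$. The states, identified with their footprints, are the vertices of this triangle, the holes, and the vertices of a tiny equilateral triangle centered at each hole. Let $u(i,v)=-|v|^2-\mathbf 1_{\{v\in H_i\}}$.

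A distribution that minimizes the mean of $|v|^2$ given $\mu$ is carried by the vertices of the Delaunay face that contains $\mu$. It charges a hole exactly when $\mu$ is interior to the tiny triangle of that hole. There, if the hole is in $H_i$, the optimal mixed actions are those with $x_i=0$. Elsewhere all mixed actions are optimal. Every $x$ has a coordinate $x_i\ge1/N$. So Propositions 1 and 3 and Eq. (3) give $n(\varepsilon)=O(\log m)$ and $k(\varepsilon)\ge m/6$ for all small $\varepsilon$.

### 3.4 Proof of Theorem 3

By (2), it suffices to bound $k$ from above in general and $n$ from below in Example 1. We may assume that $d\ge2$: for $d=1$ the cells in Step 1 are intervals, and the lower bound is trivial.

**Step 1: The upper bound.**

Identify the affine hull of $\mathcal M$ with $\mathbb R^d$. The sets $\mathcal M_a=\{\mu:a\in\mathrm R^{ENT}(\mu)\}$, $a\in A$, cover $\mathcal M$. They are definable in the real exponential field, which is o-minimal (Wilkie, 1996). By cell decomposition (van den Dries, 1998, Chapter 3), $\mathcal M$ is the union of the closures of finitely many definable open sets
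$$\{(v,z)\in O\times\mathbb R:\ g_1(v)<z<g_2(v)\},\qquad O\subseteq\mathbb R^{d-1},$$
each contained in some $\mathcal M_a$. Fix one of them.

Pila and Wilkie (2006, Theorem 2.3) prove that a bounded definable set of dimension $e$ is the union of the images of finitely many $C^2$ maps on $(0,1)^e$ whose derivatives up to order 2 are bounded. Apply this to $\{(v,g_1(v),g_2(v)):v\in O\}$, which has dimension $d-1$. Let $\theta\mapsto(v(\theta),b_1(\theta),b_2(\theta))$ be one of the maps.

Divide its domain into $O(\eta^{-(d-1)/2})$ cubes of side at most $\sqrt\eta$. For each cube, take the closed convex hull of the points $(v(\theta),z)$ with $\theta$ in the cube and $b_1(\theta)\le z\le b_2(\theta)$. Consider a convex combination $(\bar v,\bar z)$ of such points, and let $\bar\theta$ be the same combination of their parameters. By Taylor's formula,
$$|\bar v-v(\bar\theta)|=O(\eta),\qquad b_1(\bar\theta)-O(\eta)\le\bar z\le b_2(\bar\theta)+O(\eta).$$
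The hull thus lies within $O(\eta)$ of $\mathcal M_a$. It is contained in $G_\varepsilon(a)$ when $\eta$ is a small multiple of $\varepsilon$. All these hulls together cover $\mathcal M$.

**Step 2: The lower bound.**

In Example 1, near the cube $[\frac14,\frac34]^d$ the function $\psi$ is Lipschitz and its Hessian is at most minus the identity. So there is $c_1>0$ such that, for small $\varepsilon$, no set $G_{2\varepsilon}(x)$ contains both a point of the cube with $\psi\le-c_1\varepsilon$ and a point of the cube with $\psi\ge c_1\varepsilon$.

Choose points $z_1,\dots,z_J$ in the cube, on the level set $\{\psi=-c_1\varepsilon\}$, at mutual distances at least $\sqrt{18c_1\varepsilon}$. We can take $J\ge c\,\varepsilon^{-(d-1)/2}$. By strong concavity, for every probability vector $\lambda$ and every $j$,
$$\psi\Big(\sum_l\lambda_lz_l\Big)\ge-c_1\varepsilon+\frac12\sum_{l<l'}\lambda_l\lambda_{l'}|z_l-z_{l'}|^2\ge-c_1\varepsilon+9c_1\varepsilon\,\lambda_j(1-\lambda_j).\tag{5}$$

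Let $\mathcal P_1$ be the patrol given by Proposition 1(b) with $\varepsilon'=2\varepsilon$. We construct decreasing sets $\mathcal P_j$, where $\mathcal P_j$ is a patrol of $\{z_j,\dots,z_J\}$. By Lemma 1(i), some guard $i_j$ stands at $z_j$ in some element of $\mathcal P_j$. Let $E_j$ be the set of convex combinations of $z_j,\dots,z_J$ with weight at least $2/3$ on $z_j$, and put
$$\mathcal P_{j+1}=\{p\in\mathcal P_j:p_{i_j}\in E_j\}.$$
After a move of size at most $1/3$ towards a later point, this weight is still above $1/3$. It cannot lie in $[\frac13,\frac23]$, because (5) would give $\psi\ge c_1\varepsilon$, while the same territory contains $z_j$. So the guard stays in $E_j$. By Lemma 1(ii), $\mathcal P_{j+1}$ is a patrol of $\{z_{j+1},\dots,z_J\}$.

By (5), $E_j$ contains no $z_l$ with $l>j$. The guards $i_1,\dots,i_J$ are therefore distinct, and $n(\varepsilon)\ge J$. ∎

## References

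[1] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1-8.

[2] van den Dries, L. (1998) *Tame Topology and O-minimal Structures*, Cambridge University Press.

[3] Dudley, R.M. (1974) "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, **10**, 227-236.

[4] Fishelson, M. and M. Mohri (2026) "High-Dimensional Online Calibration from Harmonic Weights," arXiv:2610.07740.

[5] Foster, D.P. and R.V. Vohra (1997) "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, **21**, 40-55.

[6] Hannan, J. (1957) "Approximation to Bayes Risk in Repeated Play," *Contributions to the Theory of Games*, **3**, 97-139.

[7] Hart, S. and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, **68**, 1127-1150.

[8] Klostermeyer, W.F. and C.M. Mynhardt (2016) "Protecting a Graph with Mobile Guards," *Applicable Analysis and Discrete Mathematics*, **10**, 1-29.

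[9] Krasnosel'skii, M.A. (1946) "Sur un critère pour qu'un domaine soit étoilé," *Matematicheskii Sbornik*, **19**, 309-310.

[10] Lehrer, E. (2002) "Approachability in Infinite Dimensional Spaces," *International Journal of Game Theory*, **31**.

[11] Lehrer, E. and E. Solan (2014) "A General Internal Regret-Free Strategy," version of August 14, 2014.

[12] Littlestone, N. (1988) "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, **2**, 285-318.

[13] Noarov, G. and A. Roth (2023) "The Scope of Multicalibration: Characterizing Multicalibration via Property Elicitation," arXiv:2302.08507.

[14] Perchet, V. (2009) "Calibration and Internal No-Regret with Random Signals," *Algorithmic Learning Theory*, 68-82.

[15] Perchet, V. (2011) "Internal Regret with Partial Monitoring: Calibration-Based Optimal Algorithms," *Journal of Machine Learning Research*, **12**, 1893-1921.

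[16] Pila, J. and A.J. Wilkie (2006) "The Rational Points of a Definable Set," *Duke Mathematical Journal*, **133**, 591-616.

[17] Rustichini, A. (1999) "Minimizing Regret: The General Case," *Games and Economic Behavior*, **29**, 224-243.

[18] Schwartz, J.T. (1980) "Fast Probabilistic Algorithms for Verification of Polynomial Identities," *Journal of the ACM*, **27**, 701-717.

[19] Spinat, X. (2002) "A Necessary and Sufficient Condition for Approachability," *Mathematics of Operations Research*, **27**, 31-44.

[20] Wilkie, A.J. (1996) "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *Journal of the American Mathematical Society*, **9**, 1051-1094.

## Appendices

## A From Patrols to Strategies and Back

### A.1 Proof of Proposition 1(a)

Let $P_i\subseteq G_\varepsilon(x_i)$ and $\eta=(\varepsilon'-\varepsilon)/2$. Choose distinct mixed actions $x_i'$ with full support and $\|x_i'-x_i\|_\infty\le\eta$. When $x_i'$ is drawn at stage $t$, let $\xi^t\in\mathbb R^{A\times S}$ equal $1/x_i'(a^t)$ in the coordinate $(a^t,s^t)$ and 0 elsewhere. Given the past and $i$, its mean is $\mu(\omega^t)$. Let $b$ be the diameter of the convex hull of $\mathcal M$ and all possible values of $\xi^t$.

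The DM plays in runs. A run starts with a vector $v\in\mathcal P$ and counters $c_1=\dots=c_N\ge2b^2N/\eta^2$. At each stage, let $p$ be a point of $\mathcal P$ nearest to $v$.

For every $z\in\mathcal M$ there is an $i$ with $\langle v_i-p_i,z-p_i\rangle\le0$, since otherwise a small move towards $z$ would bring $p$ nearer to $v$. For this $i$ we also have $\langle v_i-p_i,z-v_i\rangle\le0$. By the minimax theorem, there is a probability vector $\lambda$ such that
$$\sum_i\frac{\lambda_i}{c_i+1}\langle v_i-p_i,\mu(\omega)-v_i\rangle\le0\qquad\forall\omega\in\Omega.$$
The DM draws $x_i'$ with probability $\lambda_i$. She then adds $(\xi^t-v_i)/(c_i+1)$ to $v_i$ and adds 1 to $c_i$. The run ends, and a new one begins, when $\operatorname{dist}(v,\mathcal P)>\eta$.

Expand the squared distance from the new $v$ to $p$, and use $(c+1)^{-2}\le c^{-1}-(c+1)^{-1}$. This shows that, within a run,
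$$\operatorname{dist}(v,\mathcal P)^2+b^2\sum_i\frac1{c_i}$$
is a nonnegative supermartingale. It starts at most at $\eta^2/2$, so each run ends with conditional probability at most $1/2$. Almost surely some run never ends.

If $x_i'$ is drawn infinitely often, the strong law for martingales gives $v_i-\mu(\widehat\omega^T_{x_i'})\to0$. So $\mu(\widehat\omega^T_{x'_i})$ is eventually within $2\eta$ of $P_i$. By (1), it then belongs to $G_{\varepsilon'}(x_i')$. ∎

### A.2 Proof of Proposition 1(b)

Fix an internal $\varepsilon$-regret-free strategy with range $\{x_1,\dots,x_n\}$, where $n=n(\varepsilon)$. Write $I_i^T$ for $I_{x_i}^T$.

**Step 1: Defining the patrol.**

Nature draws $y^1$ uniformly from $Y$. At each stage $t\ge2$ it draws $y^t$ afresh with probability $1/t$, and otherwise keeps $y^t=y^{t-1}$. The state $\omega^t$ is drawn from $y^t$. This process ignores the DM, so by Fubini's theorem the conclusion of Definition 1 holds almost surely.

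Put $\varphi_i^T=|I_i^T|/T$ and $p_i^T=\mu(\widehat\omega^T_{x_i})$, with an arbitrary value in $\mathcal M$ while $I_i^T$ is empty. Choose a sequence of horizons $\overline T\to\infty$ along which the logarithmic averages
$$\frac1{\log\overline T}\sum_{T\le\overline T}\frac1T\,\mathrm{Law}(p^T,\varphi^T)$$
converge weakly to a probability measure $\nu$. All logarithmic averages below are taken along this sequence.

Let $F$ be maximal under inclusion among the sets with $\nu(\operatorname{supp}\varphi=F)>0$, and let $\nu_F$ be the restriction of $\nu$ to this event. Define $\mathcal P$ as the support of the marginal of $\nu_F$ on $(p_i)_{i\in F}$.

For every $\delta>0$, the open set $\{\varphi_i>\delta,\ \operatorname{dist}(p_i,G_\varepsilon(x_i))>\delta\}$ is almost surely visited finitely often, so it is $\nu$-null. Hence $P_i\subseteq\overline{G_\varepsilon(x_i)}\subseteq G_{\varepsilon'}(x_i)$ for all $i\in F$.

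Fix $p\in\mathcal P$, $z\in\mathcal M$ and $\tau\in(0,1)$. Let $\Sigma$ be the compact set of all vectors $(p_i+s_i(z-p_i))_{i\in F}$ with $s_i\ge0$ and $\sum_is_i=\tau$. We must show that $\mathcal P$ meets $\Sigma$. The case $\tau=1$ then follows by compactness.

**Step 2: Favorable stages have positive logarithmic density.**

Fix $\eta\in(0,1)$ and an integer $\Lambda\ge n+1+n/(1-\tau)$. By the definition of $\mathcal P$, there is $\theta\in(0,1)$ such that
$$\alpha:=\nu_F\big\{(p',\varphi):\ |p_i'-p_i|<\eta\text{ and }\varphi_i>\theta\ \ \forall i\in F\big\}>0.$$
Let $\beta\in(0,1/\Lambda)$. Call a stage $T$ *favorable* if the following four events occur.

1. $|p_i^T-p_i|<\eta$ and $\varphi_i^T>\theta$ for $i\in F$, and $\varphi_j^T<\beta$ for $j\notin F$.
2. $|\mu(y^t)-z|<\eta$ whenever $(1+\eta\theta)T<t\le2\Lambda T$.
3. $\big|\sum_{t\in I_i^{T'}\setminus I_i^T}(\mu(\omega^t)-\mu(y^t))\big|\le\eta\theta T$ for all $i$ and all $T'\in(T,2\Lambda T]$.
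4. No $x_j$ with $\varphi_j^T<\beta$ is drawn more than $T$ times during $(T,\Lambda T]$.

Event 1 is an open condition, so the lower limit of its logarithmic average probability is at least $\alpha$.

Event 2 occurs if nature redraws during $(T,(1+\eta\theta)T]$, the last of these draws is suitable, and no other draw follows until $2\Lambda T$. For large $T$ its probability, given the history up to $T$, is at least some $c>0$ that does not depend on $\beta$.

The probability of Event 3 tends to 1 by Doob's inequality.

If Event 4 fails at $T$ because of $j$, then $\varphi_j^{T'}>\beta$ for all $T'\in[\Lambda T,T/\beta]$. It cannot fail because of $j$ at those stages. In every play, therefore, the sum of $1/T$ over the stages $T\le\overline T$ at which Event 4 fails is at most
$$n(1+\log\Lambda)\Big(1+\frac{\log\overline T}{\log(1/\beta)}\Big).$$
Choose $\beta$ so small that $n(1+\log\Lambda)/\log(1/\beta)<\alpha c/2$. The logarithmic average of $\mathbb P(T\text{ is favorable})$ then has lower limit at least $\alpha c/2$.

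**Step 3: After a favorable stage the play passes near $\Sigma$.**

Let $T$ be large and favorable. For $i\in F$ and $T'\ge T$, put $s_i(T')=1-|I_i^T|/|I_i^{T'}|$. By Events 1 and 4 and the choice of $\Lambda$, some $x_i$ with $i\in F$ is drawn at least $T/(1-\tau)$ times during $(T,\Lambda T]$. So $\sum_{i\in F}s_i(T')$ reaches $\tau$ by stage $\Lambda T$.

The increments of this sum are at most $1/(\theta T)$. It therefore lies in $[\tau,\tau+2\eta]$ for at least $\lfloor\eta\theta T\rfloor$ stages $T'\le2\Lambda T$. At these stages, Events 1-3 give, for every $i\in F$,
$$\big|p_i^{T'}-p_i-s_i(T')(z-p_i)\big|\le(3+\operatorname{diam}\mathcal M)\eta,\qquad\varphi_i^{T'}\ge\frac\theta{2\Lambda}.$$
Thus $(p^{T'},\varphi^{T'})$ belongs to the closed set
$$W=\Big\{(p',\varphi):\ \operatorname{dist}\big((p'_i)_{i\in F},\Sigma\big)\le C\eta,\ \ \varphi_i\ge\frac{\theta}{2\Lambda}\ \ \forall i\in F\Big\},$$
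where $C$ depends only on $\mathcal M$ and $n$. Taking expectations,
$$\lfloor\eta\theta T\rfloor\,\mathbb P(T\text{ is favorable})\le\sum_{T<T'\le2\Lambda T}\mathbb P\big((p^{T'},\varphi^{T'})\in W\big).$$
Divide by $T^2$ and sum over large $T\le\overline T/(2\Lambda)$. On the right, each $T'$ receives total weight at most $4\Lambda/T'$. By Step 2, and since $W$ is closed, $\nu(W)>0$.

The maximality of $F$ gives $\nu_F(W)=\nu(W)$. Hence $\mathcal P$ contains a point within $C\eta$ of $\Sigma$. As $\eta$ is arbitrary and both sets are compact, they meet. ∎

## B Holes in General Position

**Lemma 2.** *Let $m\ge7$, $N\le m$ and $\gamma=m^{-121}$. There are disjoint sets $H_1,\dots,H_N$ that satisfy (G1) and (G2), each consisting of one point in the central ninth of every box.*

*Proof.* Choose each hole independently and uniformly among the points of $m^{-20}\mathbb Z^2$ in the central ninth of its box. Every coordinate has at least $m^{18}$ possible values. Write $\hat h=(h,1)\in\mathbb R^3$, and consider two kinds of determinants:

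- $\det(\hat h_1,\hat h_2,\hat h_3)$, for three different holes. There are at most $m^9$ of these.
- $\det(\hat h_1\times\hat h_1',\,\hat h_2\times\hat h_2',\,\hat h_3\times\hat h_3')$, for three pairs of holes taken from three different sets $H_i$. There are at most $m^{15}$ of these.

Each is a nonzero integer polynomial of degree at most 6 in the coordinates. By the Schwartz–Zippel lemma (Schwartz, 1980), it vanishes with probability at most $6m^{-18}$. Since $6(m^9+m^{15})<m^{18}$, there is a choice for which none vanishes. Each determinant then has absolute value at least $m^{-120}>6\gamma$.

If a line passed within $\gamma$ of three holes, their determinant, which up to sign is twice the area of their triangle, would be at most $2\gamma$ in absolute value. This proves (G1).

Suppose that $z\in Q$ is within $\gamma$ of the lines of three pairs as above. Then $|\langle\hat h_j\times\hat h_j',\hat z\rangle|\le\gamma$ for $j=1,2,3$. Replacing the last coordinates of the three vectors $\hat h_j\times\hat h'_j$ by these inner products leaves their determinant unchanged. The other coordinates are at most 1 in absolute value, so the determinant is at most $6\gamma$ in absolute value. This contradiction proves (G2). ∎
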